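# Noise as an Adaptive Attacker: Constant-Stepsize Q-Learning Learns the Worst-Case Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning is commonly run with a constant stepsize $\alpha$ and an exploration rate $\epsilon$ that is small or decays to zero. We determine how such an agent behaves in the long run. In every finite discounted MDP with bounded rewards, and for every sufficiently small fixed $\alpha$, an agent that tries every state-action pair infinitely often but explores with vanishing frequency plays *worst-case optimal* actions with frequency one. These actions depend on which outcomes are possible and not on their probabilities. The result carries Sarin and Vahid's maximin principle from one state to general MDPs, and needs no assumption on reward densities or ties. For communicating MDPs we also locate the transition: the agent optimizes expected return when $\epsilon\ge e^{-\kappa_1/\alpha}$, and worst-case return when $\epsilon\le e^{-\kappa_2/\alpha}$. The proof constructs an adaptive poisoning attack with $O(1/\alpha)$ interventions and lets the environment's own noise carry it out.

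## 1 Introduction

Many reinforcement learning (RL) agents never stop learning. Pricing and trading agents, for instance, keep a constant stepsize so that they can adapt, while their exploration is turned down because it costs money. The classical guarantee for vanishing exploration (Singh et al., 2000) does not cover them, since it needs the stepsize to vanish too. Performance is in fact reported to regress as exploration decays (Vivanti et al., 2019).

This paper asks: *which policy does Q-learning follow in the long run when its stepsize is fixed and its exploration vanishes?* For a single state, Sarin and Vahid (1999) showed that a greedy learner settles on the action with the best worst payoff. To our knowledge the question has remained open for MDPs, where estimates are bootstrapped from one another and the policy decides which of them get updated.

Our tool comes from security. Zhang et al. (2020) showed that an attacker who adapts to the learner's Q-table can navigate the learner and secure its states one at a time, using few steps. We apply this idea to a learner that nobody is attacking. If an attack uses only outcomes that the environment can produce, then the environment will sooner or later perform it by chance. The length of the attack bounds the waiting time, and hence the amount of exploration needed to undo it.

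Table 1 gives our running example. The optimal policy always goes out and earns $1/3$ per step. The worst-case optimal policy rests and earns $0.01$ per step. For every small fixed stepsize, Q-learning with vanishing exploration rests almost all of the time.

| State | Action | Outcome |
|---|---|---|
| home | rest | reward $0.01$, stay home |
| home | go | reward $0$, move away |
| away | either | fair coin: reward $1$ and return home, or reward $0$ and stay away |

*Table 1. A two-state MDP with discount $\gamma=0.9$.*

We make three contributions:

1. We identify the long-run behavior of Q-learning with a small constant stepsize and vanishing exploration in every finite discounted MDP with bounded rewards.
2. We show that the change from optimal to worst-case behavior occurs at $\log(1/\epsilon)=\Theta(1/\alpha)$.
3. We show that the restriction to small stepsizes is necessary, unlike in the one-state case.

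## 2 Related Work

**Risk aversion from learning.** An underestimated action is seldom retried, so its estimate is seldom corrected. This is the hot stove effect (Denrell and March, 2001). The closest result to ours is that of Sarin and Vahid (1999), whose learner has one state and neither bootstraps nor explores. Vivanti et al. (2019) simulate a related trap for Q-learning on two-armed bandits and suggest that it explains performance regressions in RL. Haupt and Narayanan (2024) prove that $\epsilon$-greedy with sample averages prefers a riskless arm among arms of equal mean. Our theorem allows any finite transition structure and any gap between the means.

**Constant-stepsize Q-learning.** Error bounds (Beck and Srikant, 2012) and distributional limits (Zhang and Xie, 2024) are known when the sampling does not depend on the Q-table. Nanda and Chen (2025) treat on-policy sampling with a smoothed $\epsilon$-greedy rule. Their error bound grows polynomially in $1/\epsilon$, so it does not describe the limit $\epsilon\to0$ at fixed $\alpha$. Xu and Zhao (2024) study that limit for memoryless learners in a repeated game. The worst-case Bellman equation used below appears in Heger (1994), who designed a special update to solve it. We show that the ordinary update ends up playing its policy.

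**Reward poisoning.** From Zhang et al. (2020) we take the monotone envelope on the Q-table, and the design of an attack that navigates the learner while keeping secured states secured. Their attacker adds perturbations of its choice to the rewards. Ours can only select among natural outcomes. We also borrow rotor walks (Holroyd and Propp, 2010), a weight-shifting argument from optimistic Q-learning (Jin et al., 2018; Dong et al., 2020), and the noise decomposition of Tsitsiklis (1994).

## 3 The Learning Model

The environment is a continuing MDP with finite state set $S$, finite action set $A$ and discount $\gamma\in(0,1)$. Let $n=|S|$, $|A|\ge2$ and $H=1/(1-\gamma)$. Playing the pair $(s,a)$ produces an *outcome* $(r,s')\in[0,1]\times S$ with law $\nu(s,a)$, whose compact support is $\mathcal O(s,a)$.

We take $Q_0\in[0,H]^{S\times A}$, so that all later tables stay in this set. Any bounded rewards and any initial table can be brought to this form by an affine rescaling. For a table $Q$ we write $V(s)=\max_aQ(s,a)$, with matching decorations. All norms are sup norms.

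> **Algorithm 1: Constant-Stepsize Q-Learning**
>
> For $t=0,1,\dots$:
> 1. The agent chooses $a_t$, using the history and its own randomness.
> 2. The environment draws $(r_t,s_{t+1})\sim\nu(s_t,a_t)$.
> 3. The agent updates one entry: $Q_{t+1}(s_t,a_t)=(1-\alpha)Q_t(s_t,a_t)+\alpha\big(r_t+\gamma V_t(s_{t+1})\big)$.

An action is *greedy* if it maximizes $Q_t(s_t,\cdot)$. The $\epsilon$-greedy agent acts uniformly with probability $\epsilon$ and greedily otherwise. In a *greedy run* every action is greedy. Ties may always be broken by any rule that does not see the future.

**Definition 1.** The tables $Q^*$ and $Q^-$ are the unique solutions of
$$Q^*(s,a)=\mathbb E_{\nu(s,a)}\big[r+\gamma V^*(s')\big],\qquad Q^-(s,a)=\min_{(r,s')\in\mathcal O(s,a)}\big[r+\gamma V^-(s')\big].$$
A pair is *optimal* if $Q^*(s,a)=V^*(s)$. It is *maximin* if $Q^-(s,a)=V^-(s)$, and *unsafe* if it is not maximin.

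**Definition 2.** The *frequency* of a set of steps is the limsup of its share of $\{0,\dots,T-1\}$. Let $J^*$, $J^-$ and $X$ be the frequencies of non-optimal, unsafe and non-greedy plays, respectively.

An $\epsilon_t$-greedy agent has $X\le\limsup_t\epsilon_t$ almost surely.

**The threat model.** Our attacker exists only in the analysis. It sees the Q-table and the current pair, and may *prescribe* an outcome in $\mathcal O(s_t,a_t)$. The environment *obeys with tolerance $\rho$* if its random draw has the prescribed next state and a reward within $\rho$ of the prescribed one. By the definition of the support, this has positive probability.

## 4 Theoretical Guarantees

Table 2 summarizes the results for $\epsilon$-greedy agents. Constants depend only on the MDP, including $\gamma$, unless we say otherwise. The appendices contain all proofs.

| Exploration rate | Long-run play | Result |
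|---|---|---|
| $\epsilon\ge e^{-\kappa_1/\alpha}$ | nearly always optimal when not exploring | Theorem 1 |
| $0<\epsilon\le e^{-\kappa_2/\alpha}$ | nearly always maximin | Corollary 3 |
| $\epsilon_t\to0$, all pairs tried infinitely often | maximin with frequency one | Theorem 2 |

*Table 2. The regimes for a communicating MDP and a small constant stepsize.*

### 4.1 Frequent Exploration

An MDP is *communicating* if every state can be reached from every other under some policy. The following certificate uses standard arguments. We need it to locate the transition.

**Theorem 1 (Optimality Certificate).** For a communicating MDP there are $\kappa_1,\alpha_0>0$ such that, for $\alpha\le\alpha_0$ and $\epsilon\ge e^{-\kappa_1/\alpha}$, the $\epsilon$-greedy agent has $J^*\le\epsilon+e^{-\kappa_1/\alpha}$ almost surely.

### 4.2 Rare Exploration

Our main theorem applies to every MDP of Section 3 and every rule for choosing actions.

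**Theorem 2 (Maximin Limit).** There is $\alpha_0>0$, and for every $k\ge1$ there is $\kappa(k)<\infty$, such that the following holds for all $\alpha\le\alpha_0$. Almost surely on the event that $Q_0\ge Q^-$ or every pair is played infinitely often,
$$J^-\le e^{-k/\alpha}+e^{\kappa(k)/\alpha}X .$$
Since $\alpha_0$ does not depend on $k$, it follows that $X=0$ implies $J^-=0$.

**Corollary 3 (Exploration Threshold).** For a communicating MDP there is $\kappa_2<\infty$ such that, for $\alpha\le\alpha_0$ and $0<\epsilon\le e^{-\kappa_2/\alpha}$, the $\epsilon$-greedy agent has $J^-\le2e^{-1/\alpha}$ almost surely.

The table $Q^-$ sees only supports. Rare noise with mean zero can therefore dictate the learned policy.

**Corollary 4 (Mean-Zero Poisoning).** Fix a deterministic policy $\pi^\dagger$, a probability $q>0$ and $\Delta>H$. Whenever $a_t\ne\pi^\dagger(s_t)$, independently add $+\Delta$ or $-\Delta$ to the reward, each with probability $q/2$. This leaves $Q^*$ unchanged. Yet for all sufficiently small $\alpha$, an agent that plays every pair infinitely often and has $X=0$ almost surely deviates from $\pi^\dagger$ with frequency zero.

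### 4.3 The Scripted Adaptive Attack (SAA)

With one state, a streak of bad luck pushes an unsafe action below $V^-$, and a greedy learner never plays it again. With several states there are two obstacles.

First, worst outcomes may lead away from the state under attack. In Table 1, the only way back home is a good outcome, which raises the very estimate the attacker wants to lower. Second, an unsafe action may therefore be abandoned slightly *above* $V^-$. It can then come back through ties or near-ties, possibly forever.

SAA handles the first obstacle with scripts that are mostly bad but visit every successor. For the second, it measures progress by the entries that are not currently greedy.

**Definition 3.** The *slack* of an outcome of $(s,a)$ is $\xi=r+\gamma V^-(s')-Q^-(s,a)\in[0,H]$. A pair is *flat* if all its outcomes have slack zero. Let $\xi_*\in(0,1]$ be a lower bound on the maximal slack of every non-flat pair.

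For each pair, fix one outcome leading to each possible successor, one outcome of maximal slack, and one of slack zero. For $M\ge n+2$, the pair's *$M$-script* is the cyclic list of these outcomes, padded to length $M$ with copies of the last.

**Definition 4.** The *threshold* $\theta_t(s)$ is the second largest entry of $Q_t(s,\cdot)$, counted with multiplicity, minus $V^-(s)$. The *potential* is
$$\Phi_t=\sum_s\Big(\sum_aQ_t(s,a)-V_t(s)\Big)\in[0,n|A|H].$$
A table is *admissible* if $Q\ge Q^--\alpha$.

The potential never increases in a greedy run (Lemma 8), so it can make only finitely many drops of a given size.

> **Algorithm 2: The Scripted Adaptive Attack (SAA)**
>
> **Parameters:** a horizon $L$, and the lengths $M_0,\dots,M_n$ and functions $\eta,\delta$ fixed in Appendix D.
>
> **Init**
> 1. Choose $M\in\{M_0,\dots,M_n\}$ so that no $\theta_0(s)$ lies in $(\delta(M),8H\eta(M))$.
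> 2. Call $s$ *low* if $\theta_0(s)\le\delta(M)$, and *high* otherwise. Set $U\leftarrow\emptyset$.
>
> **Attack at step $t$**
> 1. If $(s_t,a_t)$ is non-flat or has a possible successor in $U$, prescribe the next entry of its $M$-script, with tolerance $\xi_*/M$. Otherwise prescribe nothing.
> 2. If $s_t\notin U$ is low, the pair is maximin, and this was its $\lceil1/\alpha\rceil$-th prescribed play, add $s_t$ to $U$ and set $\pi(s_t)\leftarrow a_t$.
> 3. Stop if (a) $\Phi_0-\Phi_{t+1}\ge4H\eta(M)$, or (b) $s_{t+1}$ lies in a subset of $U$ that is closed and irreducible under $\pi$, or (c) $t+1=L$.

The set $U$ holds the secured states. Once a state joins $U$, its greedy action stays unique and maximin for the rest of the attack. In case (b), a second stage (Appendix C) shows that either the learner keeps these actions for a long time, or the potential can be made to drop by a definite amount.

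**Theorem 5 (Attack Guarantee).** There are $\alpha_0,K_0>0$, and for every $K\ge1$ there is $K'\ge1$, with the following property. Let $\alpha\le\alpha_0$, $L=\lceil e^{K/\alpha}\rceil$ and $L'=L+\lceil K'/\alpha\rceil$. For a greedy run from an admissible table, with no attacker present, define
$$E_1=\{\text{at most }K_0/\alpha\text{ of the first }L\text{ plays are unsafe}\},\qquad E_2=\{\Phi_0-\Phi_{L'}\ge\alpha/K'\}.$$
Then $2\,\mathbb P(E_1)+e^{K'/\alpha}\,\mathbb P(E_2)\ge e^{-K_0/\alpha}$.

The constant $K_0$ does not depend on $K$. Drops of the potential must run out, and the safe stretches can be made far longer than the wait for them. This gives Theorem 2.

### 4.4 Illustrating the Thresholds

In the running example,
$$Q^*(\text{home},\text{go})\approx3.10,\quad Q^*(\text{home},\text{rest})\approx2.80,\quad Q^-(\text{home},\text{go})=0,\quad Q^-(\text{home},\text{rest})=0.1.$$
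No action at home is both optimal and maximin, and the agent is at home at least a third of the time. Theorem 1 and Corollary 3 thus describe incompatible behaviors. In particular the order $1/\alpha$ in both exponents is sharp, and the limits $\alpha\to0$ and $\epsilon\to0$ do not commute.

The same example shows that Theorem 2 needs its bound on the stepsize.

**Proposition 6.** In Table 1, let $1/9<\alpha<1$ and $Q_0\equiv H$. Almost surely, $X=0$ implies $J^-=1/3$.

## 5 Conclusion

We showed that Q-learning with a small constant stepsize and vanishing exploration optimizes the worst case, and that exploration at rate $e^{-\Theta(1/\alpha)}$ separates this behavior from expected-return optimization. The proof treats noise as an adaptive attacker.

The results concern long-run frequencies, and the time scales in the proof are exponential in $1/\alpha$. We have not optimized the constants, and $\alpha_0$ can be extremely small for large MDPs. We do not determine the behavior between $\kappa_1$ and $\kappa_2$, nor treat episodic learners that stop bootstrapping at resets.

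## References

- Beck, C. L. and Srikant, R. Error bounds for constant step-size Q-learning. *Systems & Control Letters*, 2012.
- Denrell, J. and March, J. G. Adaptation as information restriction: the hot stove effect. *Organization Science*, 2001.
- Dong, K., Wang, Y., Chen, X., and Wang, L. Q-learning with UCB exploration is sample efficient for infinite-horizon MDP. *ICLR*, 2020.
- Haupt, A. and Narayanan, A. Risk preferences of learning algorithms. *Games and Economic Behavior*, 2024. arXiv:2205.04619.
- Heger, M. Consideration of risk in reinforcement learning. *ICML*, 1994.
- Holroyd, A. E. and Propp, J. Rotor walks and Markov chains. *Contemporary Mathematics* 520, 2010.
- Jin, C., Allen-Zhu, Z., Bubeck, S., and Jordan, M. I. Is Q-learning provably efficient? *NeurIPS*, 2018.
- Nanda, P. and Chen, Z. A minimal-assumption analysis of Q-learning with time-varying policies. arXiv:2510.16132, 2025.
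- Sarin, R. and Vahid, F. Payoff assessments without probabilities: a simple dynamic model of choice. *Games and Economic Behavior*, 1999.
- Singh, S., Jaakkola, T., Littman, M. L., and Szepesvári, C. Convergence results for single-step on-policy reinforcement-learning algorithms. *Machine Learning*, 2000.
- Tsitsiklis, J. N. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 1994.
- Vivanti, R., Sohlberg-Baris, T. D., Cohen, S., and Cohen, O. Adaptive symmetric reward noising for reinforcement learning. arXiv:1905.10144, 2019.
- Xu, Z. and Zhao, W. Memoryless algorithmic collusion: sure to fail, slow to fall. arXiv:2409.01147, 2024.
- Zhang, X., Ma, Y., Singla, A., and Zhu, X. Adaptive reward-poisoning attacks against reinforcement learning. *ICML*, 2020. arXiv:2003.12613.
- Zhang, Y. and Xie, Q. Constant stepsize Q-learning: distributional convergence, bias and extrapolation. arXiv:2401.13884, 2024.

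# Appendices

Inequalities between vectors are coordinatewise, and a scalar stands for the constant vector. The phrase "$\alpha$ small" and the constants in $O(\cdot)$ depend only on the MDP, and never on $K$. Constants in $O_K(\cdot)$ may also depend on $K$.

## A Proof of Theorem 1

**Lemma 7 (Tracking).** Suppose that, given any history, the next $m$ steps play every pair with probability at least $q$. For $\lambda>0$ there is an integer $k=k(\lambda,\gamma)\ge1$ such that the following holds with $B=m\lceil2k\lceil1/\alpha\rceil/q\rceil$. Outside an event of probability at most
$$2n|A|B\,e^{-\lambda^2/(2\alpha H^4)}+e^{-1/(4\alpha)},\tag{1}$$
we have $\|Q_B-Q^*\|\le\lambda$. If $Q_0=Q^*$, we also have $\|Q_t-Q^*\|\le\lambda$ for all $t\le B$ outside this event.

*Proof.* Set $W_0=0$, and update only the played entry by
$$W_{t+1}(s_t,a_t)=(1-\alpha)W_t(s_t,a_t)+\alpha\big(r_t+\gamma V^*(s_{t+1})-Q^*(s_t,a_t)\big).$$
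The successive outcomes of each pair can be drawn in advance as an i.i.d. sequence. After a given number of plays, the pair's entry of $W$ is a weighted sum of independent centered variables with range at most $H$. The squared weights sum to at most $\alpha$. Put $\omega=\lambda/(2H)$. By Hoeffding's inequality and a union bound, $\|W_t\|\le\omega$ for all $t\le B$, except with probability at most the first term of (1).

Let $Y_t=Q_t-Q^*-W_t$ and $y_t=(\|Y_t\|-\gamma H\omega)_+$. We have $\|V_t-V^*\|\le\|Y_t\|+\omega$ and $1+\gamma H=H$. Hence
$$|Y_{t+1}(s_t,a_t)|-\gamma H\omega\le(1-\alpha)\big(|Y_t(s_t,a_t)|-\gamma H\omega\big)+\alpha\gamma y_t .$$
So $y_t$ is nonincreasing. Over a period in which every pair is played $\lceil1/\alpha\rceil$ times, it shrinks by the factor $\beta=\gamma+(1-\gamma)/e$. Also $\|Q_t-Q^*\|\le y_t+\lambda/2$, which proves the claim for $Q_0=Q^*$.

Choose $k$ with $\beta^kH\le\lambda/2$, and split the $B$ steps into blocks of length $m$. The number of blocks that play every pair dominates a binomial variable with mean at least $2k\lceil1/\alpha\rceil$. By Chernoff's bound it is at least $k\lceil1/\alpha\rceil$, except with probability $e^{-1/(4\alpha)}$. In that case $y_B\le\lambda/2$. ∎

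*Proof of Theorem 1.* Choose $\lambda>0$ so that $2\lambda$ is less than every positive value of $V^*(s)-Q^*(s,a)$. Whenever $\|Q_t-Q^*\|\le\lambda$, all greedy actions are optimal.

Let $p_0$ be the smallest positive transition probability. Since the MDP is communicating, Lemma 7 applies with $m=n^2|A|$ and $q=(\epsilon p_0/|A|)^m$. This gives $B=O(\alpha^{-1}e^{m\kappa_1/\alpha})$. Take
$$0<\kappa_1<\min\Big\{\frac14,\ \frac{\lambda^2}{2H^4(m+1)}\Big\}.$$
Then (1) is at most $e^{-\kappa_1/\alpha}$ for small $\alpha$. This bounds the probability of $\|Q_{t+B}-Q^*\|>\lambda$ given the history at any time $t$. Apply the strong law for bounded martingale differences to each residue class modulo $B$. The times with $\|Q_t-Q^*\|>\lambda$ then have frequency at most $e^{-\kappa_1/\alpha}$. Exploration adds at most $\epsilon$. ∎

## B Basic Properties of the Learner

Write $D_t=Q_t-Q^-$ and $v_t=V_t-V^-$, and let $\xi_t$ be the slack at step $t$. The update reads
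$$D_{t+1}(s_t,a_t)=(1-\alpha)D_t(s_t,a_t)+\alpha\big(\xi_t+\gamma v_t(s_{t+1})\big).\tag{2}$$
We call $\xi_t+\gamma v_t(s_{t+1})$ the *target*. With the gap $g(s,a)=V^-(s)-Q^-(s,a)\ge0$, a greedy step satisfies
$$D_t(s_t,a_t)=v_t(s_t)+g(s_t,a_t).\tag{3}$$

**Lemma 8 (Envelope and Potential).**

(i) An admissible table stays admissible. If every pair is played infinitely often, the table eventually becomes admissible.

(ii) Suppose a greedy step at $s$ replaces the top entry by $V^-(s)+x$. Then $\Phi$ decreases by $(\theta_t(s)-x)_+$. No threshold increases, and none decreases by more than $\Phi$ does.

*Proof.* (i) If $D_t\ge-\zeta$ with $\zeta\ge0$, then $v_t\ge-\zeta$ and every target is at least $-\gamma\zeta$. This proves invariance. Now suppose that every pair is played infinitely often and that $\min_{s,a}\liminf_tD_t(s,a)=-\zeta<0$. The targets then have liminf at least $-\gamma\zeta$. By (2), so does every entry of $D_t$, which is a contradiction.

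(ii) Consider the multiset of entries of row $s$ with one top entry removed. If $x\ge\theta_t(s)$, it is unchanged. Otherwise its largest element is lowered by $\theta_t(s)-x$. ∎

The next lemma holds however often the greedy policy switches. Its proof adapts the weight shifting of Jin et al. (2018) and Dong et al. (2020).

**Lemma 9 (Counting).** Consider a finite greedy run and a number $\eta\ge\alpha H$. Suppose that the successive slacks $\xi^{(1)},\xi^{(2)},\dots$ of each pair satisfy
$$\sum_{i\le k}\alpha(1-\alpha)^{k-i}\xi^{(i)}\le\eta\quad\text{for all }k.\tag{4}$$
Then at most $n|A|H/(2\eta\alpha)$ steps have $D_t(s_t,a_t)\ge4H\eta$.

*Proof.* Let $d_t=D_t(s_t,a_t)_+$. One step changes an entry by at most $\alpha H$, so (3) gives $v_\tau(s_{\tau+1})\le d_{\tau+1}+\alpha H$. Let $t_1<\dots<t_k$ be the earlier plays of the pair played at $t$, where $k=k(t)$. Unrolling (2) gives
$$d_t\le(1-\alpha)^{k}H+2\eta+\gamma\sum_{i\le k}\alpha(1-\alpha)^{k-i}d_{t_i+1}.$$
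Write the last sum as $(\Psi d)_t$. The matrix $\Psi$ is nonnegative with row sums at most one. Its column $\tau+1$ receives the weights $\alpha,\alpha(1-\alpha),\dots$ from the later plays of $(s_\tau,a_\tau)$, so its column sums are at most one too.

Let $\sigma_m$ be the sum of the $m$ largest entries of $d$. The sum of any $m$ entries of $\Psi d$ has the form $\sum_jc_jd_j$ with $c_j\in[0,1]$ and $\sum_jc_j\le m$. It is therefore at most $\sigma_m$. Since $\sum_t(1-\alpha)^{k(t)}\le n|A|/\alpha$, we obtain
$$\sigma_m\le n|A|H/\alpha+2\eta m+\gamma\sigma_m,\qquad\text{so}\qquad\sigma_m\le n|A|H^2/\alpha+2H\eta m.$$
If $m$ entries are at least $4H\eta$, then $\sigma_m\ge4H\eta m$, and the bound follows. ∎

## C Escaping Near-Ties

A *noisy class* $(C,\pi)$ is a set $C\subseteq S$ with a maximin action $\pi(x)$ at each $x\in C$, such that $C$ is closed and irreducible under $\pi$ and some $(x,\pi(x))$ is non-flat. There are finitely many noisy classes.

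The *free process* of a noisy class always plays $\pi$. It updates a vector $v_t\in\mathbb R^C$ by
$$v_{t+1}(s_t)=(1-\alpha)v_t(s_t)+\alpha\big(\xi_t+\gamma v_t(s_{t+1})\big).$$
For fixed outcomes, the map $v_0\mapsto v_t$ is affine, monotone and nonexpansive. Moreover, for $c\ge0$,
$$v_0-v_0'\ge c\quad\Longrightarrow\quad v_t-v_t'\ge(1-\alpha)^tc.\tag{5}$$

Given thresholds $\theta<v_0$, the *hit* is the first time $t$ at which $v_t(x)\le\theta(x)$ for some $x$. Necessarily $x=s_{t-1}$, and we call $\theta(x)-v_t(x)$ the *overshoot*. A greedy run that is in $C$, and whose unique greedy actions on $C$ are $\pi$, coincides with the free process up to the hit. By Lemma 8(ii), its potential then drops by the overshoot.

**Lemma 10 (Dichotomy).** There is $c_*\in(0,1/2]$, and for every $K\ge1$ there is $K'\ge1$, such that the following holds for $\alpha$ small. Take any noisy class, any starting state and any $h\in(0,1]$. Suppose that $\theta\le c_*h$ and $h\le v_0\le H-V^-$. Then, with $L=\lceil e^{K/\alpha}\rceil$, at least one of the following is true.

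(i) With probability at least $1/2$, there is no hit by time $L$.

(ii) With probability at least $e^{-K'/\alpha}$, the hit occurs by time $K'/\alpha$ and has overshoot at least $\alpha/K'$.

*Proof.* It suffices to treat one class. Let $u$ solve $u(x)=\mathbb E_{\nu(x,\pi(x))}[\xi+\gamma u(s')]$. Mean slacks are nonnegative and one is positive, so irreducibility gives $\underline u:=\min u>0$. The vector $u+V^-$ is the value of $\pi$, so $u\le H$.

**Step 1: a closed walk with low values.** Fix $M'\ge4(n+1)H^2/\underline u$. Walk deterministically on $C$, taking at each visit to $x$ the next outcome in the $M'$-script of $(x,\pi(x))$. The state and the script positions are eventually periodic. One period is a closed walk $\mathcal W$, of length $\ell$ say, that reads the script of each visited state a whole number of times. The visited set is closed under $\pi$, so it equals $C$.

Let $\Gamma_{xy}$ count the moves from $x$ to $y$ in $\mathcal W$, and let $\Xi_x$ be the total slack of the moves from $x$. Set
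$$\Lambda=\operatorname{diag}(\Gamma\mathbf 1)-\gamma\Gamma,\qquad w=\Lambda^{-1}\Xi.$$
Thus $w$ is the discounted value of the irreducible chain obtained by normalizing the rows of $\Gamma$, with the average slacks as rewards. These averages are at most $(n+1)H/M'$, and one of them is positive. Hence
$$0<\underline w:=\min w,\qquad w\le\underline u/4.$$
Take $c_*\le\min\{\underline u/(4H),\underline w/4\}$.

**Step 2: reaching typical values.** Call $v$ *typical* if $v\ge u/2$. The process $v_t+V^-$ is Q-learning in an irreducible one-action MDP with value $u+V^-$. Lemma 7 with $\lambda=\underline u/2$ gives a time $B=O(1/\alpha)$ and a constant $c>0$ for which each of the following has probability at least $1-e^{-c/\alpha}$:

- From any history, the vector is typical $B$ steps later.
- The free process $\hat v$ started at $u$ is typical at all times up to $B$.

Drive $v$ and $\hat v$ by the same outcomes. Since $v_0\ge(h/H)u$ and slacks are nonnegative, induction gives $v_t\ge(h/H)\hat v_t$. While $\hat v_t$ is typical, this is at least $h\underline u/(2H)>\theta$. So for small $\alpha$ the event
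$$G_0=\{\text{no hit by time }B,\text{ and }v_B\text{ is typical}\}$$
has probability at least $3/4$.

Set $b=\lceil(K+1)/c\rceil$ and $N=bB=O_K(1/\alpha)$. Let $f$ be the largest probability, over starting states, that the free process started from the vector $u/2$ hits within $N$ steps. Let $z$ be a state attaining it.

**Step 3: the case $f\le1/(8L)$.** Use the positive multiples of $B$ up to $L$ as checkpoints. Suppose that $G_0$ holds and that there is a hit by time $L$. Consider the last typical checkpoint before the hit. Either the hit comes within $N$ steps of it, or the next $b$ checkpoints are all atypical.

By monotonicity, a typical vector leads to a hit within $N$ steps with probability at most $f$. A union bound over checkpoints gives
$$\mathbb P(\text{hit by time }L)\le\tfrac14+Lf+Le^{-cb/\alpha}\le\tfrac14+\tfrac18+2e^{-1/\alpha}\le\tfrac12 .$$
This is (i). From now on assume $f>1/(8L)$.

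**Step 4: a decreasing chain of vectors.** Rotate $\mathcal W$ so that it starts at $z$. This changes neither $\Lambda$ nor $w$. One pass of $\mathcal W$ with exact rewards acts on vectors by an affine map $F$. Summing the $\ell$ increments gives, uniformly on bounded sets,
$$F(v)=v-\alpha\Lambda(v-w)+O(\alpha^2).\tag{6}$$
The linear part of $F$ is nonnegative and $\Lambda\mathbf 1\ge1-\gamma$. So for small $\alpha$, the map $F$ contracts by the factor $1-\alpha(1-\gamma)/2$. Since $F(w)=w+O(\alpha^2)$, its fixed point is $w_\alpha=w+O(\alpha)$.

The matrix $-\Lambda$ is irreducible, with nonnegative off-diagonal entries and negative row sums. By the Perron–Frobenius theorem, there are $\mu>0$ and a positive matrix $\Pi$ such that $e^{\mu\tau}e^{-\Lambda\tau}\to\Pi$ and $\Lambda\Pi=\mu\Pi$. Fix $\tau_0$ such that $\Lambda e^{-\Lambda\tau_0}$ is a positive matrix and $H\|e^{-\Lambda\tau_0}\|\le\underline u/8$. Put $j_0=\lceil\tau_0/\alpha\rceil$.

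After $G_0$, prescribe a path of at most $n$ steps to $z$. The vector changes by $O(\alpha)$, so there is no hit, and the resulting vector $y_0$ satisfies $w+\underline u/8\le y_0\le H$. Let $y_j=F^j(y_0)$. By (6) and nonexpansiveness, the $j_0$ errors of size $O(\alpha^2)$ at most add up, which gives
$$y_{j_0}=w+e^{-\Lambda\tau_0}(y_0-w)+O(\alpha).$$
For small $\alpha$ and a constant $c_1>0$, it follows that
$$y_{j_0}\le7\underline u/16,\qquad y_{j_0}-y_{j_0+1}=\alpha\Lambda(y_{j_0}-w)+O(\alpha^2)\ge c_1\alpha .$$
By (5), $y_{j_0+i}-y_{j_0+i+1}\ge c_1\alpha(1-\alpha)^{i\ell}$ for all $i\ge0$. For $i\le N$ this is at least $2c_2\alpha$, where $c_2>0$ depends on $K$ but not on $\alpha$. Also $y_0\ge w_\alpha$, so $y_j\ge w_\alpha$ for all $j$. All vectors, including those in the middle of a pass, are thus at least $3\underline w/4$.

Now prescribe $j_0+N$ passes with tolerance $\rho$, and let $\tilde y_j$ be the vector after $j$ obeyed passes. By induction, the actual vector stays within $H\rho$ of the exact one. Each one-step increment then differs from the exact one by at most $3\alpha H\rho$. Choose
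$$\rho=\min\{\underline w/(4H),\ c_2/(3H\ell)\}.$$
While the prescriptions are obeyed, the vector stays at least $\underline w/2>\theta$, so there is no hit. If all of them are obeyed, then
$$\tilde y_{j_0}\le u/2,\qquad\tilde y_{j_0+i}-\tilde y_{j_0+i+1}\ge c_2\alpha\quad(0\le i<N).\tag{7}$$

Let $G$ be the event that $G_0$ holds and all these prescriptions are obeyed. There are $O_K(1/\alpha)$ of them, drawn from a fixed finite set of outcomes, and $\rho$ does not depend on $\alpha$. Hence $\mathbb P(G)\ge e^{-O_K(1/\alpha)}$.

**Step 5: some vector of the chain overshoots.** Let $\varphi(y)$ be the probability that the free process started at $(z,y)$ hits within $N$ steps with overshoot at least $c_2\alpha(1-\alpha)^N$.

Fix any $N+1$ vectors produced on $G$. Drive them and $u/2$ by the same fresh outcomes, starting from $z$. With probability $f$, the copy started at $u/2$ hits within $N$ steps. By (7) and monotonicity, all $N+1$ other copies then hit at times in $\{1,\dots,N\}$. Two of them hit at the same time, and therefore in the same coordinate. By (5) and (7), the lower of the two overshoots by at least $c_2\alpha(1-\alpha)^N$. Thus
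$$\sum_{i=0}^N\varphi(\tilde y_{j_0+i})\ge f\quad\text{on }G.$$

Let $G^{(i)}\supseteq G$ be the event that $G_0$ holds and the prescriptions are obeyed through pass $j_0+i$. Taking expectations, some fixed $i$ satisfies
$$\mathbb E\big[\mathbf 1_{G^{(i)}}\varphi(\tilde y_{j_0+i})\big]\ge\frac{f\,\mathbb P(G)}{N+1}\ge e^{-O_K(1/\alpha)}.$$
On $G^{(i)}$ no hit has occurred by the end of that pass. By the Markov property, the left side is a lower bound on the probability of a hit by time $O_K(1/\alpha)$ with overshoot at least $c_2\alpha(1-\alpha)^N$. Since $\alpha N=O_K(1)$, this is (ii) for a suitable $K'$. None of the smallness conditions on $\alpha$ involved $K$. ∎

## D Proof of Theorem 5

**Parameters.** Let $g_*\in(0,1]$ be a lower bound on the gaps of unsafe pairs. Define
$$\eta(M)=\frac{(2n+3)H}{M},\qquad h_j(M)=\frac{\xi_*}{2}\Big(\frac{\gamma}{16M}\Big)^j,\qquad\delta(M)=c_*h_n(M).$$
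Choose $n+2\le M_0<\dots<M_n$ with $8H\eta(M_0)\le g_*$ and $8H\eta(M_{i+1})\le\delta(M_i)$. The $n+1$ intervals $(\delta(M_i),8H\eta(M_i))$ are disjoint. One of them contains none of the $n$ thresholds, so Init succeeds.

We now drop the argument $M$. Take $\alpha$ small enough for Lemma 10, and so that $\alpha M\le1$, $\alpha H\le\eta$ and $\alpha\le h_n$ for each of the $n+1$ lengths.

Run Algorithm 2 alongside the greedy run, without influencing it. Claims 1–3 concern any initial segment of the attack in which every prescription happens to be obeyed. Since $U$ only grows, once a play of a pair is prescribed, so are all its later plays.

**Claim 1.** *At most $N_1=n|A|H/(2\eta\alpha)$ steps play an unsafe pair or start at a high state.*

Flat pairs satisfy (4) trivially. A non-flat pair follows its script from its first play. At most $n+1$ script entries have nonzero slack, and each entry has total weight at most $\alpha/(1-(1-\alpha)^M)\le2/M$ in (4). The tolerance adds at most $1/M$. So (4) holds.

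By (3) and admissibility, an unsafe play has $D_t(s_t,a_t)\ge g_*-\alpha\ge4H\eta$. At a high state, rule (a) has not yet stopped the attack, so Lemma 8(ii) gives
$$D_t(s_t,a_t)\ge v_t(s_t)\ge\theta_t(s_t)\ge8H\eta-4H\eta.$$
Lemma 9 now proves the claim.

**Claim 2.** *Let $x_j$ be the $j$-th state to join $U$. From then on, $D_t(x_j,\pi(x_j))\ge h_j$. Consequently $v_t(x_j)\ge h_j$, and $\pi(x_j)$ is the unique greedy action at $x_j$.*

The consequence holds because the pair is maximin and $\theta_t(x_j)\le\delta<h_j$. We prove the first statement by induction on $j$.

One script entry of the pair has target at least $\gamma h_{j-1}-\alpha$ whenever it is prescribed. If the pair is non-flat, take the entry of maximal slack, whose realized slack is at least $\xi_*/2=h_0$. If the pair is flat, its prescriptions began because a successor $x_i$ with $i<j$ was in $U$. Take the entry leading to $x_i$, whose target is at least $\gamma h_i$ by induction.

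All other targets, and the initial entry of $D$, are at least $-\alpha$. The last $\lfloor1/\alpha\rfloor$ plays of the pair were prescribed, and each has weight at least $\alpha/4$ when (2) is unrolled. The chosen entry occurs among them at least $\lfloor1/(\alpha M)\rfloor\ge1/(2\alpha M)$ times. Therefore
$$D_t(x_j,\pi(x_j))\ge\frac{\gamma h_{j-1}}{8M}-\alpha=2h_j-\alpha\ge h_j .$$

**Claim 3.** *The number of prescribed steps is at most $N_2=O(1/\alpha)$, uniformly in $L$.*

A prescribed step from outside $U$ is either counted in Claim 1, or plays a maximin pair at a low state. Each pair has at most $\lceil1/\alpha\rceil$ steps of the second kind before its state joins $U$. So there are at most $N_1+n|A|\lceil1/\alpha\rceil$ prescribed steps from outside $U$.

Group the steps from inside $U$ into maximal consecutive stretches. The step before a stretch either moves to a state already in $U$ or adds its own state to $U$. In both cases it is a prescribed step from outside $U$. It remains to bound the length of a stretch.

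During a stretch $U$ is fixed, and by Claim 2 the agent plays $\pi$. Let $Z$ be the union of $S\setminus U$ and the closed irreducible subsets of $U$. Entering $Z$ ends the stretch or the attack. Every state of $U\setminus Z$ has a path to $Z$ under $\pi$ of length at most $n$.

Let $m(x)$ be the number of plays at $x$ in the stretch, so $m=0$ on $Z$. If $y$ is a successor of $x$, any $M$ consecutive plays at $x$ include a move to $y$. Hence $m(x)<M(m(y)+2)$. Induction on the distance $d$ from $x$ to $Z$ gives $m(x)\le(3M)^d$. The claim follows with
$$N_2=\big(N_1+n|A|\lceil1/\alpha\rceil\big)\big(1+n(3M)^n\big).$$

**Completing the proof.** Each prescription is obeyed with conditional probability at least some $p>0$ that depends only on the MDP. By Claim 3, if the first $\lfloor N_2\rfloor+1$ prescriptions are obeyed whenever they occur, then all prescriptions are. So the event $G$ that the whole attack is obeyed has probability at least $p^{N_2+1}$. Choose $K_0$ so that this is at least $e^{-K_0/\alpha}$ and $N_1\le K_0/\alpha$, for each of the $n+1$ lengths.

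Condition on a history in $G$ up to the time at which the attack stops.

- Under rule (a), $E_2$ holds, since $4H\eta\ge\alpha/K'$.
- Under rule (c), $E_1$ holds by Claim 1.
- Under rule (b), the agent is in a closed irreducible set $C\subseteq U$. The first state of $C$ to join $U$ had no successor in $U$ at that time, so its pair is non-flat. Thus $(C,\pi)$ is a noisy class. By Claim 2, Lemma 10 applies with $h=h_n$. Alternative (i), together with Claim 1, gives $E_1$ with conditional probability at least $1/2$. Alternative (ii) gives $E_2$ with conditional probability at least $e^{-K'/\alpha}$.

In every case, $2\,\mathbb P(E_1\mid\text{history})+e^{K'/\alpha}\,\mathbb P(E_2\mid\text{history})\ge1$. Integrating over $G$ proves the theorem. ∎

## E Proof of Theorem 2 and Its Corollaries

**Greedy runs.** Given $k$, apply Theorem 5 with $K=k+2K_0+2$. Split an infinite greedy run from an admissible table into consecutive *trials*. A trial ends after $L$ steps or after its $(\lfloor K_0/\alpha\rfloor+1)$-th unsafe play, whichever comes first. By Lemma 8(i), Theorem 5 applies conditionally at the start of each trial.

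Let $R$ be the number of trials that start before time $T$. A trial whose event $E_1$ occurs has length $L$, so at most $T/L+1$ of the $R$ trials are of this kind.

A trial whose event $E_2$ occurs sees $\Phi$ drop by $\alpha/K'$ within $L'$ steps of its start. Each step lies in at most $L'$ such windows, and the total drop is at most $n|A|H$. So at most $L'n|A|HK'/\alpha$ trials are of this kind. Summing Theorem 5 over the trials gives
$$e^{-K_0/\alpha}\,\mathbb ER\le2(T/L+1)+e^{K'/\alpha}L'n|A|HK'/\alpha\le2Te^{-K/\alpha}+e^{K''/\alpha},$$
where $K''$ does not depend on $\alpha$.

Each trial has at most $K_0/\alpha+1\le e^{K_0/\alpha}$ unsafe plays. Take $T=\lceil e^{(K''+K)/\alpha}\rceil$. The expected fraction of unsafe plays among the first $T$ steps is then at most
$$3e^{(2K_0-K)/\alpha}\le e^{-k/\alpha}.\tag{8}$$

**General agents.** Split time into blocks of length $T$. Call a block *clean* if it starts with an admissible table and all its actions are greedy. Let $Z_i$ be the fraction of unsafe plays in block $i$ if that block is clean, and zero otherwise.

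Within a block, consider a second agent that copies the first until the first would choose a non-greedy action, and acts greedily from then on. It performs a greedy run, and it agrees with the first agent whenever the block is clean. By (8), the conditional expectation of $Z_i$ given the earlier blocks is at most $e^{-k/\alpha}$. By the strong law for bounded martingale differences, the limsup of the averages of the $Z_i$ obeys the same bound almost surely.

On the event in the theorem, Lemma 8(i) shows that only finitely many blocks start with an inadmissible table. Every other unclean block contains a non-greedy action, so the steps in unclean blocks have frequency at most $TX$. Hence
$$J^-\le e^{-k/\alpha}+TX,$$
which is the stated bound with $\kappa(k)=K''+K+1$. If $X=0$, let $k\to\infty$ through the integers. ∎

*Proof of Corollary 3.* In a communicating MDP with $\epsilon>0$, almost surely every pair is played infinitely often and $X\le\epsilon$. Take $k=1$ and $\kappa_2=\kappa(1)+1$. ∎

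*Proof of Corollary 4.* The added noise has mean zero, so $Q^*$ is unchanged. In the perturbed MDP we have $V^-\ge0$, since $\pi^\dagger$ still earns nonnegative rewards. We also have $V^-\le V^*\le H$. For $a\ne\pi^\dagger(s)$ it follows that
$$Q^-(s,a)\le1-\Delta+\gamma H=H-\Delta<0.$$
So $\pi^\dagger(s)$ is the only maximin action at each $s$. Rescale the rewards and apply Theorem 2. ∎

## F Proof of Proposition 6

Whenever the agent is at home, $V_t(\text{away})\ge\alpha$. Indeed, either that row has never been updated, or its last update used the reward $1$. Every update of "go" therefore moves it toward a value of at least $0.9\alpha$. Hence $Q_t(\text{home},\text{go})\ge0.9\alpha$ for all $t$.

At a greedy play of "rest", its entry equals $V_t(\text{home})\ge0.9\alpha$. The entry changes by
$$\alpha\big(0.01-0.1\,V_t(\text{home})\big)\le-\alpha(0.09\alpha-0.01)<0 .$$
A non-greedy play raises it by at most $\alpha H$. Since the entry is bounded, "rest" has frequency at most $\big(1+H/(0.09\alpha-0.01)\big)X$, which is zero when $X=0$.

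The remaining time consists of round trips, each containing one play of "go". Their lengths are i.i.d. with mean $3$. As "go" is the only unsafe action, $J^-=1/3$. ∎
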